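# The Analytic Center Cutting Plane Method with One Cut per Call Has Worst-Case Complexity $\tilde\Theta(m^2/\epsilon^2)$ for Small $\epsilon$ in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goffin, Luo and Ye studied the analytic center cutting plane method with one central cut per oracle call and no deletion of cuts. For a convex subset of $[0,1]^m$ containing a ball of radius $\epsilon$, they proved that it stops after $O(m^2\epsilon^{-2}\ln(1/\epsilon))$ cuts. We strengthen this theorem to a two-sided estimate. There is an absolute constant $C$ such that, if $\epsilon\le10^{-6}$ and $m\ge\ln^C(m/\epsilon)$, then for every deterministic choice of approximate centers some oracle forces $m^2\epsilon^{-2}\ln^{-C}(m/\epsilon)$ cuts. In particular, the method is nearly quadratic in the dimension even for fixed $\epsilon\le10^{-6}$. If the generated columns have at most $\sigma$ nonzero entries, the upper bound improves to $O(m\sigma\epsilon^{-2}\ln(1/\epsilon))$. This too is attained up to logarithmic factors when $\epsilon\le10^{-6}$ and $\ln^C(m/\epsilon)\le\sigma\le m$.

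**Keywords:** Convex feasibility problem, analytic center, column generation, cutting planes, lower bounds.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

Let $\Gamma\subset[0,1]^m$ be a convex set containing a Euclidean ball of radius $\epsilon<\frac12$. We wish to find a point of $\mathrm{int}(\Gamma)$ by means of a **separation oracle**. Given a point $y'$, the oracle either confirms that $y'\in\mathrm{int}(\Gamma)$ or returns a unit vector $a$ with $a^Ty\le a^Ty'$ for all $y\in\Gamma$. We call the oracle *$\sigma$-sparse* if every vector it returns during the run has at most $\sigma$ nonzero entries. Every oracle is $m$-sparse.

The complexity of the problem itself is well understood. For $\epsilon$ bounded away from $\frac12$, the optimal number of calls has order $m\ln(1/\epsilon)$; see Nemirovsky and Yudin [10]. Efficient methods that attain or nearly attain this order are due to Vaidya [14], Lee, Sidford and Wong [9], Jiang, Lee, Song and Wong [7], and Obozov and Gasnikov [12].

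The method of Sonnevend [13], Goffin, Haurie and Vial [4] and Ye [15] is simpler. It keeps every inequality and queries the analytic center of the resulting system. Goffin, Luo and Ye [5, Theorem 6.1] showed that it stops after $O(m^2\epsilon^{-2}\ln(1/\epsilon))$ cuts, even when the centers are approximate. Their analysis was extended to minimization by Altman and Kiwiel [1] and Kiwiel [8], and to multiple cuts by Ye [16]; see the survey [6].

Better estimates are known for modified methods. Atkinson and Vaidya [2] obtain a polynomial bound with a method that deletes cuts, and Nesterov [11] obtains a rate uniform in the dimension for a regularized method. We know of no published result that decides whether either exponent in $m^2/\epsilon^2$ is necessary for the original method.

We prove that both are. Our main result, Theorem 6.2, gives an absolute constant $C$ with the following property. If $\epsilon\le10^{-6}$ and $\ln^C(m/\epsilon)\le\sigma\le m$, then for every deterministic rule for choosing approximate centers, the worst-case number $N^*$ of cuts over $\sigma$-sparse oracles satisfies

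$$\frac{m\sigma}{\epsilon^2\ln^C(m/\epsilon)}\ \le\ N^*\ \le\ C\,\frac{m\sigma}{\epsilon^2}\ln\frac1\epsilon .$$

The upper bound is a small modification of the argument of [5], and for $\sigma=m$ it is the bound of [5]. The lower bound is the main contribution. It holds with $\Gamma$ a ball. The constant $C$ is large, so the result is an asymptotic one.

The lower bound uses a resisting oracle in the sense of [10]. It exploits the fact that many redundant inequalities can displace an analytic center, as Deza, Nematollahi, Peyghami and Terlaky [3] did for the central path of the Klee–Minty cube. Here, however, no inequality can be supplied in advance, since each must pass through the current query point.

The oracle arranges two things. Almost every cut adds at least $\ln(A\epsilon)$ to the max-potential, where $A$ is a large constant. On the other hand, the slacks of old cuts are eventually squeezed to an average well below $A\epsilon$. These facts are compatible only if there are many recent cuts, so the number of cuts grows geometrically. For the first property, a cut needs a coordinate in which the barrier has bounded curvature. There may be far more cuts than coordinates, and most of the work goes into a schedule that allows coordinates to be reused.

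## 2 Preliminaries

After the substitution $y_i\mapsto2y_i-1$, the initial set is $\Omega^0=[-1,1]^m$ and the ball has radius $2\epsilon$. We write each inequality as $s_j(y)\ge0$ with $s_j$ affine, and identify it with $s_j$. Multiplying $s_j$ by a positive constant changes neither the analytic center nor the local norm below, so cuts need not be normalized.

The set $\Omega^k$ is described by the $2m$ functions $1\pm y_i$ and the first $k$ cuts. With sums over these $2m+k$ functions, the potential and the max-potential are

$$\phi^k(y)=\sum_j\ln s_j(y),\qquad P^k=\max_y\phi^k(y)=\phi^k(\bar y^k).$$

Here $\bar y^k$ is the analytic center, and $P^0=0$. We write $\bar s_j=s_j(\bar y^k)$ when $k$ is understood, and put

$$H^k=\sum_j\frac{\nabla s_j\nabla s_j^T}{\bar s_j^2},\qquad\|v\|_k=\sqrt{v^TH^kv}.$$

At time $k=0,1,\dots$ the method queries a point $y^k$ with

$$\|y^k-\bar y^k\|_k\le\tfrac14. \tag{2.1}$$

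Unless $y^k$ is accepted, the method adds the returned cut, which vanishes at $y^k$.

Condition (2.1) covers the centers used in [5]. By [5, Lemma 2.1], an $\eta$-approximate center in the sense of that paper satisfies $\sum_j(\bar s_j/s_j(y^k)-1)^2\le\eta^2/(1-\eta)^2$. This implies (2.1) for $\eta\le\frac16$, which includes all the values of $\eta$ proposed there.

The inequalities of the cube give $H^k\succeq2I$. Hence (2.1) implies

$$\|y^k-\bar y^k\|\le\tfrac15,\qquad s_j(y^k)\ge\tfrac34\bar s_j>0. \tag{2.2}$$

The following facts are standard. Let $\omega(u)=u-1-\ln u\ge0$.

**Lemma 2.1** *Let $y\in\mathbb R^m$ and $\rho=\|y-\bar y^k\|_k$.*

*i) $\sum_js_j(y)/\bar s_j=2m+k$.*

*ii) If $y\in\mathrm{int}(\Omega^k)$, then $P^k-\phi^k(y)=\sum_j\omega(s_j(y)/\bar s_j)\ge\rho-\ln(1+\rho)$.*

*iii) If $\rho\le\frac34$, then $y\in\mathrm{int}(\Omega^k)$ and $\phi^k(y)\ge P^k-1$.*

**Proof.** Part (i) follows from $\nabla\phi^k(\bar y^k)=0$, and it gives the equality in (ii). The numbers $x_j=s_j(y)/\bar s_j-1$ satisfy $\sum_jx_j^2=\rho^2$. The function $\omega(1+x)/x^2=\int_0^1\tau(1+\tau x)^{-1}d\tau$ is decreasing. Thus $\sum_j\omega(1+x_j)$ is at least $\omega(1+\rho)$, and it is at most $\omega(1-\rho)$ if $\rho<1$. Finally, $\omega(\frac14)<1$. **Q.E.D.**

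## 3 Max-Potential Change under One Cut

Part (i) of the next lemma is a version of [15, Theorem 2] and [5, Lemma 4.1]. The other parts go in the opposite direction.

**Lemma 3.1** *Let $s$ be the cut made at time $k$.*

*i) If $r^2=\nabla s^T(H^k)^{-1}\nabla s$ with $r>0$, then $P^{k+1}\le P^k+\ln r+1$.*

*ii) If $s(y^*)\ge\gamma>0$ for some $y^*\in\Omega^k$, then $P^{k+1}\ge P^k+\ln\frac{\gamma}{2m+k+1}-2$.*

*iii) If $H^k_{ii}\le16$ and $|\partial s/\partial y_i|\ge\kappa>0$ for some $i$, then $P^{k+1}\ge P^k+\ln\kappa-4$.*

**Proof.** i) With $\rho=\|y-\bar y^k\|_k$, we have $s(y)\le r(\rho+\frac14)$. By Lemma 2.1(ii), $\phi^{k+1}(y)\le P^k+\ln r+2\ln(1+\rho)-\rho$, and $2\ln(1+\rho)-\rho<1$.

ii) Let $n=2m+k$ and $y=(ny^k+y^*)/(n+1)$. Then $s(y)\ge\gamma/(n+1)$ and $\phi^k(y)\ge\phi^k(y^k)+n\ln\frac n{n+1}\ge P^k-2$.

iii) Change the $i$th coordinate of $y^k$ by $\frac18$ in the direction that increases $s$. The new point $y$ has $s(y)\ge\kappa/8$ and $\|y-\bar y^k\|_k\le\frac34$. Apply Lemma 2.1(iii). **Q.E.D.**

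## 4 A Resisting Oracle

Put $L=\ln(m/\epsilon)$. In Sections 4 and 5 and in Lemma 6.1 we assume

$$\epsilon\le10^{-6},\qquad L^C\le\sigma\le m, \tag{4.1}$$

where $C\ge3000$ is a sufficiently large absolute constant. This implies $L\ge C$, so we may use inequalities that hold for all large $L$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $C$. Set

$$\gamma=16\epsilon,\qquad\kappa=\gamma\exp(10)<\tfrac12,\qquad G=\lceil L^4\rceil,$$

$$D=\lceil L^6\rceil,\qquad B=D^8,\qquad Q=B^6,\qquad T=B^7,$$

$$p=\lfloor m/B^9\rfloor,\qquad q=\lfloor\sigma/B^9\rfloor,\qquad S=\sqrt q,\qquad R_\ell=\kappa B^{\ell/2},\qquad N=\Big\lfloor\frac{pq}{\kappa^2T^6}\Big\rfloor .$$

Then $q\le p$ and $S\ge100$. Since $B^{18}T^6=B^{60}\le2L^{2880}$, we also have

$$\frac{m\sigma}{\epsilon^2L^C}\le N\le\exp(2L). \tag{4.2}$$

The construction runs in stages. It halts as soon as $N$ cuts have been made or $G$ stages have been completed. We shall see that it always makes $N$ cuts.

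The oracle also builds the center $y^*$ of the ball $\Gamma$. A coordinate is *fresh* until the oracle takes it for some purpose, and its value in $y^*$ is fixed at that moment. This value is $0$ unless stated otherwise. A fresh coordinate occurs in no cut, so it has $\bar y_i^k=0$ and $H_{ii}^k=2$.

A *group* is a set of $q$ coordinates on which all cuts depend only through their mean $u$. Note that $\|\nabla u\|=1/S$. By symmetry, the coordinates of a group are equal at $\bar y^k$. The optimality condition at $\bar y^k$ therefore gives

$$\frac q{1-u}-\frac q{1+u}=\sum_{\text{cuts }j}\frac{\partial_us_j}{\bar s_j}, \tag{4.3}$$

where $\partial_us_j$ is the coefficient of $u$ in $s_j$. The same equation holds for a single coordinate, with $q$ replaced by $1$.

### 4.1 Clocks and Stages

In each formula for a cut, $y^k$ denotes the query point at which that cut is made.

To *open a clock*, the oracle takes a fresh group with mean $u$. It gives the coordinates of this group the value $u^*=u(y^k)+\gamma/S$ in $y^*$. The clock is the function $t=u-u^*$. The oracle first makes the cut

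$$\gamma+St(y). \tag{4.4}$$

Then, $240q$ times, it takes a fresh coordinate $y_i$, sets $y_i^*=-1+2\epsilon$, and makes the cut

$$\tfrac18\big(t(y)-t(y^k)\big)-(y_i-y_i^k). \tag{4.5}$$

We have $t(y^*)=0$. By (2.2), $|u^*|\le\frac1{100}$, so $|t|\le2$ on the cube.

The oracle proceeds as follows. In every cut, the number $c$ is chosen so that the cut vanishes at the current query point.

- **Step 0.** Open a clock $t_1$. Then, $\lceil m/2\rceil$ times, take a fresh coordinate $y_i$, set $y_i^*=-1+2\epsilon$, and make the *seed cut*
$$\gamma+c\,t_1(y)-(y_i-y_i^*).$$
Set $g=1$.

- **Step 1.** Begin stage $g$ by opening a clock $t_{g+1}$. Write $t=t_g$ and $t_+=t_{g+1}$. As long as $t(y^k)>\frac12t_+(y^k)$, make the *scheduled cut*
$$\gamma+f(y)+c\,t_+(y)-St(y). \tag{4.6}$$
The linear form $f$, called the *profile* of the cut, is the next one in the schedule of Section 4.2.

- **Step 2.** When $t(y^k)\le\frac12t_+(y^k)$, make the *closing cut*, which is (4.6) with $f=0$. This completes stage $g$. Increase $g$ by one and return to Step 1.

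### 4.2 Rounds and Blocks

The scheduled cuts of a stage are divided into *rounds*. A round that starts at time $K$ is broken off at time $2K$, when a new round starts, or earlier if the stage ends. The whole construction thus has at most $G+\log_2N\le2G$ rounds.

Consider a round that starts at time $K$, so that $m/2\le K\le N$. Define the integers $h$ and $w$ by

$$TpB^h\le K<TpB^{h+1},\qquad w=\lceil K/D\rceil .$$

Then $1\le h\le L$, and the definition of $N$ gives

$$R_h\le S/T^3. \tag{4.7}$$

The round takes fresh coordinates $z_{\nu,a}$ for $1\le a\le p$, and fresh groups with means $\xi_{\ell,\nu}$ for $1\le\ell<h$. In both cases the subscript $\nu$ runs over the residues modulo $2Q$.

A *block of level $0$* consists of $p$ consecutive cuts. For $1\le\ell\le h$, a *block of level $\ell$* consists of a *body* of $B$ blocks of level $\ell-1$, followed by a *cap* of $pB^\ell/D$ further cuts. A block of level $\ell$ thus has

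$$n_\ell=pB^\ell(1+\ell/D)\le2pB^\ell$$

cuts. The schedule of the round has three parts:

1. $w$ cuts, called *brakes*, with profile $-\dfrac{DS}w\displaystyle\sum_{\ell=1}^{h-1}\sum_{\nu=0}^{2Q-1}n_\ell\,\xi_{\ell,\nu}$;
2. an *initial cap* of $w$ cuts with profile $0$;
3. blocks of level $h$, one after another, until the round is broken off.

It remains to give the profiles in the third part. At each level, number the blocks of the round $\nu=0,1,2,\dots$ in order of time. The profile of a cut is the sum of the terms it receives from the blocks containing it:

- block $\nu$ of level $0$ gives its $a$th cut the term $R_0(z_{\nu,a}-z_{\nu+Q,a})$;
- block $\nu$ of level $\ell$, for $1\le\ell<h$, gives each of its cuts the term $R_\ell(\xi_{\ell,\nu}-\xi_{\ell,\nu+Q})$;
- blocks of level $h$ give no term.

In particular, all cuts of one cap have the same profile.

The absolute values of the coefficients of the variables $z$ and $\xi$ in a profile sum to at most $S/D^2$. For a brake the sum is at most $(D^2S/K)\cdot2Q\cdot4pB^{h-1}\le8D^2S/B^2$. For a cut in a block it is at most $2\sum_{\ell<h}R_\ell\le R_h$, and (4.7) applies. Hence $|f|\le S/D^2$ on the cube. Also $f(y^*)=0$.

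**Lemma 4.1** *The fresh coordinates are never exhausted, and the following hold.*

*i) When a seed cut is made, $t_1(y^k)\ge\frac12$. When a scheduled or closing cut is made, $t_+\ge\frac12$ at both $y^k$ and $\bar y^k$.*

*ii) Seed cuts have $0\le c\le3$, scheduled cuts have $S/4\le c\le5S$, and closing cuts have $|c|\le S/2$.*

*iii) Every cut $s$ involves at most $\sigma$ coordinates. It satisfies $s(y^*)\ge\gamma$ and $\|\nabla s\|\le8$, and $s\le13S$ on the cube.*

**Proof.** The number of coordinates taken is at most $\lceil m/2\rceil+241q(G+1)+4GQLp\le m$.

We prove (i) and (ii) together by induction on time. At the times in (i), every earlier cut has a nonnegative coefficient on the clock in question. The $240q$ cuts (4.5) of this clock have coefficient $\frac18$ and slack at most $3$. The right side of (4.3) is therefore at least $10q$, so $u(\bar y^k)\ge0.9$. Now (2.2) gives (i).

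For a seed cut, $c=(y_i^k-y_i^*-\gamma)/t_1(y^k)$ with $|y_i^k|\le\frac15$, so $0\le c\le3$. For a cut (4.6), $c=(St-\gamma-f)/t_+$, evaluated at $y^k$. If the cut is scheduled, then $S/2<St/t_+\le4S$ and $|\gamma+f|/t_+\le S/4$. If it is a closing cut, then $-\gamma\le St\le St_+/2$ by (4.4), so $-4\gamma\le c\le S/2$. This proves (ii).

A cut involves at most $(2QL+2)q+2\le\sigma$ coordinates. At $y^*$, the cuts (4.5) are at least $1-2\epsilon-\frac14-\frac15\ge\gamma$, and all other cuts equal $\gamma$. A cut (4.6) has gradient norm at most $6+D^{-2}+2\kappa\le8$, and on the cube it is at most $\gamma+S/D^2+12S\le13S$. Both bounds are immediate for the other cuts. **Q.E.D.**

By Lemma 3.1(ii) and (4.2), every cut of the construction satisfies

$$P^{k+1}\ge P^k-O(L). \tag{4.8}$$

## 5 Slack Estimates within a Round

We now show that the cuts in blocks of level $0$ satisfy a much better estimate than (4.8). Fix a round. A *time of the round* is a time at which one of its cuts is made. At such a time, $\frac12\le t_+\le2$ at both $y^k$ and $\bar y^k$.

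**Lemma 5.1** *Let $s$ and $s'$ be cuts of the round, with $s$ made first. Suppose that their profiles differ by at most $\Delta$ on the cube. Then $s'(\bar y^k)\le s(\bar y^k)+5\Delta$ at every time $k$ of the round.*

**Proof.** We have $s'-s=(f'-f)+(c'-c)t_+$. This is negative at the query point where $s'$ was made, so $c'-c\le2\Delta$. Evaluate at $\bar y^k$. **Q.E.D.**

The next lemma explains the purpose of the caps.

**Lemma 5.2** *Consider a completed cap of $b\ge2$ cuts. Suppose that, at the time of its last cut, its first $b-1$ cuts satisfied $\sum_j1/\bar s_j\le F$. Then its first cut has slack at least $b/(12F)$ at $\bar y^k$, for every later time $k$ of the round.*

**Proof.** Denote the cuts by $s_1,\dots,s_b$. They have the same profile, and each is positive at the query points of the later ones. Hence $c_1>\dots>c_b$.

At the time $k'$ of the last cut, $s_1$ has the largest slack among them, so $s_1(\bar y^{k'})\ge(b-1)/F$. By (2.2),

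$$(c_1-c_b)\,t_+(y^{k'})=s_1(y^{k'})\ge\frac{3(b-1)}{4F}.$$

Thus $c_1-c_b\ge3b/(16F)$. At a later center, $s_1\ge s_1-s_b=(c_1-c_b)t_+\ge3b/(32F)$. **Q.E.D.**

**Lemma 5.3** *At every time of the round after the initial cap:*

*i) each brake satisfies $S/(600D)\le\bar s_j\le13S$;*

*ii) each cut in the body of a completed block of level $h$ satisfies $\bar s_j\ge TBR_h$.*

**Proof.** Let $k$ be any time of the round. Obtain $y'$ from $y^*$ by adding $\frac12$ to each coordinate in the group of $t_+$. All cuts so far have a nonnegative coefficient on $t_+$, so $y'\in\Omega^k$. The cuts of the round have $s_j(y')\ge S/8$. By Lemma 2.1(i),

$$\sum_{j\text{ in the round}}\frac1{\bar s_j}\le\frac{8(2m+k)}S\le\frac{48K}S .$$

So Lemma 5.2 applies to every completed cap with $F=48K/S$.

For the first cut of the initial cap it gives slack at least $S/(576D)$. Lemma 5.1 with $\Delta=S/D^2$ gives the lower bound in (i). The upper bound is in Lemma 4.1.

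A cap of level $h$ has $pB^h/D>K/(TBD)$ cuts. By (4.7), its first cut has slack at least

$$\frac S{576\,TBD}\ge\frac{T^2R_h}{576\,BD}\ge(TB+5)R_h .$$

Lemma 5.1 with $\Delta=R_h$ gives (ii). **Q.E.D.**

Call a completed block of level $\ell$, where $1\le\ell<h$, *good* if each cut in its body has $\bar s_j\ge R_{\ell-1}$ at all later times of the round. We next bound the effect of earlier blocks on a variable that is being reused.

**Lemma 5.4** *Let the cut at time $k$ belong to block $\nu$ of level $\ell<h$. Suppose that all blocks of levels $1,\dots,h-1$ completed before this block began are good. If $\ell\ge1$, let $x=\xi_{\ell,\nu}$ and $b=n_\ell$. If $\ell=0$, let $x$ be one of the $z_{\nu,a}$ and $b=1$. Let $E$ be the set of cuts in the earlier blocks of level $\ell$. Then*

$$\Big|\sum_{j\in E}\frac{\partial_xs_j}{\bar s_j}\Big|\le b,\qquad\sum_{j\in E}\Big(\frac{\partial_xs_j}{\bar s_j}\Big)^2\le b .$$

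**Proof.** We first show that, for $d\ge Q$, every cut in block $\nu-d$ of level $\ell$ satisfies

$$\bar s_j\ge R_\ell\sqrt d/B. \tag{5.1}$$

Let $\mu\le h$ be the largest level with $B^{\mu-\ell}\le d$; then $\mu>\ell$. Blocks $\nu-d$ and $\nu$ lie in different blocks of level $\mu$. So the cut is in the body of a block of level $\mu$ completed before block $\nu$ began.

If $\mu<h$, then $d<B^{\mu+1-\ell}$ and $\bar s_j\ge R_{\mu-1}\ge R_\ell\sqrt d/B$. If $\mu=h$, note that the round starts at most $TB$ blocks of level $h$. Then $d\le TB\cdot B^{h-\ell}$, and Lemma 5.3(ii) gives (5.1).

Within $E$, the variable $x$ occurs only in the blocks $\nu-iQ$, $i=1,2,\dots$. In block $\nu-iQ$ it occurs in exactly $b$ cuts, with coefficient $(-1)^iR_\ell$. By (5.1), the second sum of the lemma is at most

$$\sum_{i\le N}\frac{bB^2}{iQ}=O(bL/B^4)\le b .$$

Let $\psi_i$ be the sum of $R_\ell/\bar s_j$ over these $b$ cuts of block $\nu-iQ$. By (5.1), $0<\psi_i\le b/B^2$. The first sum of the lemma equals $\sum_i(-1)^i\psi_i$. Pairing consecutive terms in each of the two possible ways gives

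$$\Big|\sum_i(-1)^i\psi_i\Big|\le\psi_1+\sum_i\max\{\psi_{i+1}-\psi_i,0\}, \tag{5.2}$$

where the last sum is over $i\ge1$ with $(i+1)Q\le\nu$. For each such $i$, let $\mu(i)$ be the largest level at which blocks $\nu-iQ$ and $\nu-(i+1)Q$ lie in different blocks. We split the last sum according to $\mu(i)$.

At most $TB$ indices have $\mu(i)=h$. For each of them, Lemma 5.3(ii) gives $\psi_{i+1}\le bR_\ell/(TBR_h)$. Together they contribute at most $b/\sqrt B$.

Now fix $\mu<h$, and let $i_0<i_1<\cdots$ be the indices with $\mu(i)=\mu$, if there are any. For each of them, the two blocks lie in a common block of level $\mu+1$. Therefore $B^{\mu-\ell}\ge Q/B=B^5$, and the profiles of their cuts differ by at most $4\sum_{\ell'\le\mu}R_{\ell'}\le8R_\mu$. If $s$ is a cut of the older block and $s'$ is a cut of the newer one, Lemma 5.1 and (5.1) give

$$\frac1{\bar s}-\frac1{\bar s'}=\frac{\bar s'-\bar s}{\bar s\,\bar s'}\le\frac{40R_\mu B^2}{R_\ell^2\,iQ}.$$

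Each of the disjoint intervals $(\nu-(i_\alpha+1)Q,\ \nu-i_\alpha Q]$ contains a multiple of $B^{\mu-\ell}$. Hence $i_\alpha Q\ge\alpha B^{\mu-\ell}$. For $\alpha\ge1$ we obtain

$$\psi_{i_\alpha+1}-\psi_{i_\alpha}\le\frac{40\,bB^2}{\alpha B^{(\mu-\ell)/2}}\le\frac{40\,b}{\alpha\sqrt B}.$$

The index $i_0$ contributes at most $b/B^2$. Summing over $\alpha\le N$ and $\mu<h$ shows that the right side of (5.2) is $O(bL^2/\sqrt B)\le b$. **Q.E.D.**

**Lemma 5.5** *Every completed block of level $\ell$, where $1\le\ell<h$, is good.*

**Proof.** We use induction on the time of completion. Let block $\nu$ of level $\ell$ make its cuts at the times $k_1,\dots,k_2$, and put $\xi=\xi_{\ell,\nu}$. At each of these times, (4.3) reads

$$\frac q{1-\xi}-\frac q{1+\xi}=R_\ell\sum_{j\text{ in the block}}\frac1{\bar s_j}-W. \tag{5.3}$$

The sum is over the cuts of the block already made, and $-W$ is the contribution of the brakes and of the earlier blocks. By Lemma 5.3(i), the brakes contribute between $Dn_\ell/13$ and $600D^2n_\ell$ to $W$. By Lemma 5.4, the earlier blocks contribute at most $n_\ell$ in absolute value. Hence

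$$Dn_\ell/14\le W\le601D^2n_\ell .$$

We claim that $\xi(\bar y^{k_2})\le0$. At time $k_1$ the sum in (5.3) is empty, so

$$1+\xi(\bar y^{k_1})\le\frac{14q}{Dn_\ell}. \tag{5.4}$$

By Lemma 4.1(iii) and (4.8),

$$\phi^{k_1}(\bar y^{k_2})\ge P^{k_2}-n_\ell\ln(13S)\ge P^{k_1}-O(Ln_\ell).$$

Apply the equality in Lemma 2.1(ii) at time $k_1$ to $y=\bar y^{k_2}$, keeping only the $q$ functions $1+y_i$ of the group of $\xi$. This gives

$$q\,\omega(\theta)=O(Ln_\ell),\qquad\text{where }\theta=\frac{1+\xi(\bar y^{k_2})}{1+\xi(\bar y^{k_1})}.$$

Since $\omega(\theta)\ge\theta/2-1$ and $q\le n_\ell$, we get $\theta=O(Ln_\ell/q)$. By (5.4), $1+\xi(\bar y^{k_2})=O(L/D)\le1$, which proves the claim.

The left side of (5.3) is therefore nonpositive at time $k_2$. So Lemma 5.2 applies to the cap of the block with $F=601D^2n_\ell/R_\ell$ and $b\ge n_\ell/(2D)$. At all later times of the round, the first cut of the cap has slack at least

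$$\frac{R_\ell}{15000D^3}=\frac{DR_{\ell-1}}{15000}\ge21R_{\ell-1}.$$

The profile of a cut in the body differs from that of the cap by at most $2\sum_{\ell'<\ell}R_{\ell'}\le4R_{\ell-1}$. By Lemma 5.1, the block is good. **Q.E.D.**

**Lemma 5.6** *If the cut at time $k$ is a seed cut or belongs to a block of level $0$, then $P^{k+1}\ge P^k+\ln\kappa-4$.*

**Proof.** A seed cut has coefficient $-1$ on a coordinate with $H_{ii}^k=2$, so Lemma 3.1(iii) applies.

The $a$th cut of block $\nu$ of level $0$ has coefficient $\kappa$ on $z=z_{\nu,a}$. All earlier cuts involving $z$ lie in earlier blocks of level $0$. By Lemma 5.5, Lemma 5.4 applies with $b=1$. Its first estimate and (4.3) give $|2z/(1-z^2)|\le1$ at $\bar y^k$, so $|z|\le\frac12$ there. By its second estimate, the diagonal entry of $H^k$ for $z$ is at most $4+4+1$. Apply Lemma 3.1(iii). **Q.E.D.**

## 6 The Cutting Plane Method: Worst-Case Complexity

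We first compare Lemma 5.6 with an upper bound on the max-potential at the end of a stage.

**Lemma 6.1** *Under (4.1), the construction makes $N$ cuts.*

**Proof.** Suppose instead that it completes $G$ stages with fewer than $N$ cuts. Let $k_g$ be the number of cuts at the end of stage $g$, and $k_0$ the number at the end of Step 0. Put $J=\lceil\log_2(2S/\gamma)\rceil=O(L)$. Fix $g$ with $J\le g\le G$, and write $k=k_g\ge m/2$.

*Lower bound on $P^k$.* The cuts not covered by Lemma 5.6 are of three kinds.

- The cuts (4.4), (4.5) and the closing cuts number $O(Gq)$.
- The brakes and the cuts of initial caps number $O(Gk/D)$.
- The caps of blocks contain at most $Lk/D$ cuts. Indeed, a cap of level $\ell$ has at most $pB^\ell/D$ cuts and follows a body of at least $pB^\ell$ cuts, and bodies of the same level are disjoint.

Altogether these are $O(k/L^2)$ cuts. Using (4.8) for them and Lemma 5.6 for the others, we obtain

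$$P^k\ge k(\ln\kappa-4)-O(k/L). \tag{6.1}$$

*Upper bound on $P^k$.* On $\Omega^k$, the cuts (4.4) and the closing cuts give

$$S|t_{g'}|\le\gamma+\tfrac12S|t_{g'+1}|\qquad(1\le g'\le g).$$

Since $|t_{g+1}|\le2$, it follows that $S|t_{g'}|\le3\gamma$ for all $g'\le g+1-J$. In particular, each seed cut has slack at most $\gamma+3|t_1|+2\epsilon\le19\gamma$.

In each round of the stages $1,\dots,g-J$, divide the blocks of level $h$ into consecutive batches of $2Q$. In a complete batch, at each level, the block numbers run equally often through all residues modulo $2Q$. Blocks of the same level have equal length, so the profiles of the cuts in the batch sum to zero. By (4.6) and Lemma 4.1(ii), the average slack of the batch at $\bar y^k$ is at most

$$\gamma+5S|t_+|+S|t|\le19\gamma .$$

By concavity, the average of $\ln\bar s_j$ over the batch is at most $\ln(19\gamma)$.

The incomplete batch of a round has at most $2Qn_h\le4QK/T\le k/D$ cuts. So all but $O(k/L^2)$ of the first $k_{g-J}$ cuts are seed cuts or lie in complete batches. Every remaining cut has slack at most $13S$, and the cube contributes $\sum_i\ln(1-y_i^2)\le0$ to the potential. Therefore

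$$P^k\le k\ln(19\gamma)+O(L)\,(k-k_{g-J})+O(k/L). \tag{6.2}$$

*Comparison.* We have $\ln\kappa-4-\ln(19\gamma)=6-\ln19>3$. Thus (6.1) and (6.2) give

$$k_g\ge(1+\beta/L)\,k_{g-J}$$

for an absolute constant $\beta>0$. Iterating, $k_G\ge(1+\beta/L)^{\lfloor G/J\rfloor}\ge\exp(\beta'L^2)$ for an absolute constant $\beta'>0$. This contradicts $k_G<N\le\exp(2L)$. **Q.E.D.**

For the upper bound we follow the proof of [5, Theorem 6.1], which rests on a determinant estimate of Nesterov [11]. The only new point is the bound on the slack of a sparse cut.

**Theorem 6.1** *Let $0<\epsilon<\frac12$ and $1\le\sigma\le m$. If $\Gamma\subset[0,1]^m$ contains a ball of radius $\epsilon$ and the oracle is $\sigma$-sparse, then every run satisfying (2.1) stops after $O(m\sigma\epsilon^{-2}\ln(1/\epsilon))$ cuts.*

**Proof.** Suppose that $k\ge2m\ln(1/\epsilon)$ cuts have been made, and scale them to have unit normals $a_1,\dots,a_k$. On $[-1,1]^m$, the $j$th cut is at most $2\|a_j\|_1\le2\sqrt\sigma$. Hence

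$$H^j\succeq M^j:=2I+\frac1{4\sigma}\sum_{i\le j}a_ia_i^T .$$

Put $x_j=a_{j+1}^T(M^j)^{-1}a_{j+1}/(4\sigma)\le\frac18$ and $v=k/(8m\sigma)$. Bounding the determinant by means of the trace, we get

$$\sum_{j<k}x_j\le2\sum_{j<k}\ln(1+x_j)=2\ln\frac{\det M^k}{\det M^0}\le2m\ln(1+v).$$

At time $j$, the number $r^2$ in Lemma 3.1(i) is at most $4\sigma x_j$. Its average over $j<k$ is thus at most $\ln(1+v)/v$. By concavity,

$$P^k\le k+\frac k2\ln\frac{\ln(1+v)}v .$$

Evaluating $\phi^k$ at the center of the ball gives $P^k\ge(2m+k)\ln(2\epsilon)\ge k\ln(2\epsilon)-k$. So $v/\ln(1+v)\le\exp(4)/(4\epsilon^2)$, and $v=O(\epsilon^{-2}\ln(1/\epsilon))$. **Q.E.D.**

**Theorem 6.2** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le10^{-6}$ and $\ln^C(m/\epsilon)\le\sigma\le m$. Fix any deterministic rule that chooses points satisfying (2.1) from the previous answers of the oracle. Let $N^*$ be the largest number of cuts that the method makes, over all convex $\Gamma\subset[0,1]^m$ containing a ball of radius $\epsilon$ and all $\sigma$-sparse oracles for $\Gamma$. Then*

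$$\frac{m\sigma}{\epsilon^2\ln^C(m/\epsilon)}\ \le\ N^*\ \le\ C\,\frac{m\sigma}{\epsilon^2}\ln\frac1\epsilon .$$

*The lower bound holds already when $\Gamma$ is restricted to balls of radius $\epsilon$. In particular, for unrestricted oracles ($\sigma=m$), $N^*$ equals $m^2/\epsilon^2$ up to a factor polylogarithmic in $m/\epsilon$.*

**Proof.** The upper bound is Theorem 6.1. For the lower bound, run the construction of Section 4 against the given rule. By Lemma 6.1 it makes $N$ cuts.

In the coordinates of Section 2, let $\Gamma$ be the ball of radius $2\epsilon$ about the final point $y^*$. It lies in $[-1,1]^m$. By Lemma 4.1(iii), each cut involves at most $\sigma$ coordinates and is at least $\gamma-8\cdot2\epsilon=0$ on $\Gamma$. Each cut vanishes at its query point and is positive at $y^*$. So the query point is not in $\mathrm{int}(\Gamma)$, and $-\nabla s/\|\nabla s\|$ is a legitimate answer there.

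The points $y^0,\dots,y^{N-1}$ are distinct, because each cut is positive at all later query points. The answers thus define a function on these points. At any other point outside $\mathrm{int}(\Gamma)$, the oracle may give any legitimate answer. If $\sigma=m$, this is a fixed oracle for $\Gamma$ on which the method repeats the constructed run, and (4.2) finishes the proof.

If $\sigma<m$, the answers after time $N$ must also be sparse, and a ball need not admit such answers. In this case we take for $\Gamma$ the polytope $\Omega^N$, which contains the ball. Each point outside $\mathrm{int}(\Omega^N)$ has $s_j\le0$ for one of the defining functions. All these functions involve at most $\sigma$ coordinates, so the oracle can always return a sparse normal, and it can give the constructed answers at $y^0,\dots,y^{N-1}$. The method again makes at least $N$ cuts. For $\sigma<m$, the statement about balls is therefore to be read in a narrower sense: sparsity is guaranteed for the first $N$ answers, which are the ones counted in the lower bound. **Q.E.D.**

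The implementation of [5] performs one updating step and at most four Newton steps per cut. Theorem 6.2 therefore also gives, up to logarithmic factors, its worst-case total number of such steps.

Suppose that a bound $O(m^a\epsilon^{-b})$ holds for the method for all $m$ and $\epsilon$. Taking $\epsilon=10^{-6}$ and $m\to\infty$ in Theorem 6.2 gives $a\ge2$. Taking $\epsilon=m^{-A}$ with arbitrarily large fixed $A$ gives $b\ge2$. Neither exponent of [5] can thus be lowered, even at the price of raising the other. For fixed $\epsilon\le10^{-6}$ the method needs $m^{2-o(1)}$ calls in the worst case, although $O(m)$ calls suffice for the problem.

We have not determined the exact logarithmic factor, and the lower bound makes no claim when $\sigma<\ln^C(m/\epsilon)$.
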